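# A Capacity Threshold for Hyperparameter-Independent Approximation of Anisotropic Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert space method of Solin and Särkkä learns hyperparameters quickly because its basis functions do not depend on them. This paper determines what that property costs in high dimension $d$, over all choices of basis. We study uniform approximation on a cube $[-L,L]^d$ of anisotropic squared exponential, Matérn and similar covariance functions whose length-scales lie in $[1/\rho,1]$. The $m$ basis functions are fixed, and the positive semidefinite weight matrix may depend arbitrarily on the hyperparameters. As $d\to\infty$, with a slowly growing cube and a slowly vanishing tolerance, the least possible $m$ is $e^{(C+o(1))d}$. Here $C$ is a Shannon capacity that does not depend on the smoothness of the covariance function. Sinusoids with diagonal weights attain this exponent. On a fixed, sufficiently large cube, a subexponential basis is asymptotically no better in the worst case than ignoring the length-scales. For the squared exponential with arbitrary principal axes, we also find the optimal error, up to a factor $e^{o(d)}$, in a range of superexponential $m\le L^d$. The obstruction is positivity: with indefinite weights, polynomially many basis functions suffice on a fixed cube at fixed accuracy, and we determine the degree asymptotically as the tolerance decreases.

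**Keywords:** Gaussian process regression · reduced-rank approximation · automatic relevance determination · lower bounds · channel capacity

## 1 Introduction

In Gaussian process (GP) regression (Rasmussen and Williams, 2006), an unknown function on $\mathbb R^d$ is inferred from $n$ noisy values under the model

$$
f\sim\mathcal{GP}(0,k_\theta),\qquad y_i=f(x_i)+\varepsilon_i .
$$

The hyperparameters $\theta$ often include one length-scale for each input direction. Fitting them takes many evaluations of the marginal likelihood, and a direct evaluation costs $\mathcal O(n^3)$.

An approximation with $m$ basis functions lowers this cost to $\mathcal O(nm^2)$. Solin and Särkkä (2020) use Laplace eigenfunctions $\phi_j$, with eigenvalues $\lambda_j$, and the spectral density $S_\theta$ to form

$$
k_\theta(x,x')\approx\sum_{j=1}^m S_\theta\big(\sqrt{\lambda_j}\big)\,\phi_j(x)\,\phi_j(x'). \tag{1}
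$$

For anisotropic covariances on a box, $S_\theta$ is evaluated at the frequency vector of $\phi_j$. Since only the weights involve $\theta$, the data are processed once, and every later evaluation costs $\mathcal O(m^3)$.

Solin and Särkkä prove uniform convergence on a cube. They also argue that enough smoothness makes the rate in $m$ independent of $d$, although the constants depend on $d$. Their tensor-product basis is exponentially large, but this alone proves little. For one squared exponential covariance, random Fourier features reach a fixed uniform accuracy with $m$ nearly linear in $d$ (Rahimi and Recht, 2007). One might therefore hope for a small basis that is also independent of the hyperparameters.

We show that no such basis exists when the length-scales in different directions vary separately, and we find the exact exponent on large cubes. The lower bounds allow arbitrary basis functions and correlated coefficients. With $\rho$ the ratio of the longest to the shortest admissible length-scale, the results are as follows.

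- On large cubes, the worst-case error stays bounded away from zero when $m\le e^{Rd}$ with $R<C$. It is exponentially small when $m\ge e^{Rd}$ with $R>C$, even on cubes of doubly exponential size. For axis-aligned length-scales, $C$ is the capacity of the channel that turns a variance $v\in[1,\rho^2]$ into one draw from $\mathcal N(0,v)$ (Theorem 3).
- On a fixed, sufficiently large cube, the optimal error for $d^3\le m\le e^{o(d)}$ converges to that of a single covariance function that ignores the hyperparameters (Theorem 5).
- For the squared exponential with arbitrary axes, the optimal error in a superexponential range of $m$ is $\big((\rho+\rho^{-1})/2+o(1)\big)^{d/2}m^{-1/2}$ (Theorem 6).
- If the approximation need not be a valid covariance function, the required $m$ is polynomial in $d$ for a fixed cube and accuracy (Theorem 7).

Section 2 sets up the problem and reduces it to one about spectral densities. Section 3 contains the error analysis, Section 4 relates it to earlier work, and Section 5 discusses its scope. The longer proofs are in the appendix.

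## 2 Approximating a Family of Covariance Functions

In this section we define the covariance families and the admissible approximations. We then show how to pass between bases and spectral densities.

### 2.1 Anisotropic Covariance Functions

Fix $\rho>1$ and a profile

$$
\kappa(t)=\mathbb E\,e^{-s^2t^2/2},
$$

where $s$ is a strictly positive random variable. We assume that $\kappa$ is Hölder continuous on $[0,\infty)$. The squared exponential corresponds to $s=1$, and all Matérn and rational quadratic profiles are included. For a symmetric matrix $\Sigma$ with $I\preceq\Sigma\preceq\rho^2I$, let

$$
k_\Sigma(r)=\kappa\big(\sqrt{r^{\mathsf T}\Sigma r}\big),\qquad r=x-x'.
$$

The length-scales then lie in $[1/\rho,1]$. The *full family* consists of all such $\Sigma$. The *diagonal family* consists of the diagonal ones, as in automatic relevance determination. Statements apply to both families unless one is named.

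We write $\hat w(r)=\int w(\omega)e^{\mathrm i\omega^{\mathsf T}r}\,\mathrm d\omega$. The density of $\mathcal N(0,\Sigma)$ is $N_\Sigma$, and $g$ denotes a standard normal variable or vector. Logarithms are natural. Constants $c,c_1$ are positive and depend only on $\kappa$ and $\rho$ unless stated otherwise.

### 2.2 Hyperparameter-Independent Bases

The inputs lie in $\Omega=[-L,L]^d$. An *approximation of size $m$* has the form

$$
\tilde k_\Sigma(x,x')=\phi(x)^{\mathsf T}W_\Sigma\,\phi(x'), \tag{2}
$$

where $\phi:\Omega\to\mathbb R^m$ is bounded, measurable and independent of $\Sigma$, and each $W_\Sigma$ is symmetric. Its *error* is

$$
\sup_\Sigma\ \sup_{x,x'\in\Omega}\big|k_\Sigma(x-x')-\tilde k_\Sigma(x,x')\big|.
$$

The approximation is *valid* if every $W_\Sigma$ is positive semidefinite, so that it defines a GP prior. Let $e(m)$ be the infimum of the error over valid approximations, and let $e_\pm(m)$ be the infimum over all approximations. Both depend on $d$ and $L$, and both are nonincreasing in $m$. The constant covariance $1/2$ shows that $e(m)\le1/2$.

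The class of valid approximations contains (1), for any enclosing domain, boundary condition and selection of eigenfunctions. Our upper bounds use only *sinusoidal* approximations,

$$
\tilde k_\Sigma(x,x')=\sum_{j=1}^{M}a_j(\Sigma)\cos\big(\omega_j^{\mathsf T}(x-x')\big).
$$

These have the form (2) with $m=2M$ and diagonal $W_\Sigma$.

### 2.3 Spectral Point of View

Put $A(r)=\prod_i(1-|r_i|/(2L))_+$. Let $\gamma$ be the supremum over $\Sigma$ of the root mean square of $k_\Sigma(x-x')$ on $\Omega\times\Omega$. A finite bound on $\int w^2/q$ is understood to include that $w=0$ almost everywhere on $\{q=0\}$.

**Lemma 1.** *Given an approximation of size $m$ and error at most $\varepsilon$, there are a probability density $q$ and real integrable functions $w_\Sigma$ on $\mathbb R^d$ such that*

$$
\sup_r|\hat w_\Sigma(r)-A(r)k_\Sigma(r)|\le\varepsilon,\qquad\int\frac{w_\Sigma^2}{q}\le m(\varepsilon+\gamma)^2. \tag{3}
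$$

*If the approximation is valid, then also*

$$
w_\Sigma\ge0,\qquad\int\frac{w_\Sigma^2}{q}\le m\Big(\int w_\Sigma\Big)^2. \tag{4}
$$

*Proof.* Choose real orthonormal functions $u=(u_1,\dots,u_m)$ in $L^2(\Omega)$ whose span contains the components of $\phi$, and extend them by zero. For $x,x'\in\Omega$ outside a null set,

$$
|\Omega|^{-1}\tilde k_\Sigma(x,x')=u(x)^{\mathsf T}Q_\Sigma u(x').
$$

Here $Q_\Sigma$ is symmetric, and it is positive semidefinite if $W_\Sigma$ is. Define

$$
F(\omega)=(2\pi)^{-d/2}\int u(x)e^{-\mathrm i\omega^{\mathsf T}x}\mathrm dx,\qquad q=\frac{|F|^2}{m},\qquad w_\Sigma=F^*Q_\Sigma F .
$$

Plancherel's theorem gives $\int FF^*=I$, so $\int q=1$. It also gives

$$
\hat w_\Sigma(r)=\frac1{|\Omega|}\int_{\Omega\cap(\Omega-r)}\tilde k_\Sigma(x,x+r)\,\mathrm dx .
$$

The domain of integration has volume $A(r)|\Omega|$, which proves the first bound.

Next, $w_\Sigma^2\le|F|^2|Q_\Sigma F|^2$, so $\int w_\Sigma^2/q\le m\|Q_\Sigma\|_{\mathrm F}^2$. The Frobenius norm $\|Q_\Sigma\|_{\mathrm F}$ equals the root mean square of $\tilde k_\Sigma$, which is at most $\varepsilon+\gamma$. In the valid case, $w_\Sigma\ge0$ and $\|Q_\Sigma\|_{\mathrm F}\le\operatorname{Tr}Q_\Sigma=\int w_\Sigma$. ∎

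Thus any fixed basis yields one frequency distribution $q$ that must cover the approximate spectra of the whole family. The next lemma, proved in Appendix A.2, goes in the other direction.

**Lemma 2.** *Let $q$ be a probability density and $B\ge1$. Suppose that real functions $w_\Sigma$ satisfy*

$$
\sup_{r\in\mathbb R^d}|\hat w_\Sigma(r)-k_\Sigma(r)|\le\varepsilon_0,\qquad\int\frac{w_\Sigma^2}{q}\le B\qquad\text{for all }\Sigma. \tag{5}
$$

*Then for every $0<\varepsilon<1/2$ there is a sinusoidal approximation with error at most $\varepsilon_0+6\varepsilon$ and size*

$$
m\le c\,\frac{B\,d^2}{\varepsilon^2}\,\log\frac{2dB(1+L)}{\varepsilon}.
$$

*It is valid if all $w_\Sigma$ are nonnegative.*

## 3 Error Analysis

In this section we first locate the size at which a fixed basis becomes accurate. We then examine much smaller and much larger bases, and finally the role of positivity.

### 3.1 The Capacity Threshold

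Write $\mathrm I(\cdot\,;\cdot)$ for mutual information, and define

$$
C_{\rm diag}=\max\ \mathrm I\big(v;\sqrt v\,g\big),\qquad C_{\rm full}=\frac12\Big(\log v_*+\frac1{v_*}-1\Big),\qquad v_*=\frac{\rho^2-1}{2\log\rho}.
$$

The maximum is over distributions of $v$ on $[1,\rho^2]$, with the scalar $g$ independent of $v$. Both constants are positive. Let $C$ be the one that belongs to the family under consideration. The main result is proved in Appendix A.3.

**Theorem 3.**

1. *For every $R<C$ there are $\varepsilon_R>0$, $L_R$ and $d_R$ such that $e(m)\ge\varepsilon_R$ whenever $d\ge d_R$, $L\ge L_R$ and $m\le e^{Rd}$.*
2. *For every $R>C$ there is $c_R>0$ such that $e(m)\le e^{-c_Rd}$ whenever $d$ is large enough, $L\le\exp(e^{c_Rd})$ and $m\ge e^{Rd}$. A valid sinusoidal approximation achieves this bound.*

*In particular, let $d\to\infty$, $L\to\infty$ and $\varepsilon\to0$, with $\log\log L=o(d)$ and $\log(1/\varepsilon)=o(d)$. Then*

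$$
\min\{m:e(m)\le\varepsilon\}=e^{(C+o(1))d}.
$$

**Remark 4.** The exponent does not involve $\kappa$, so it is the same for the exponential and the squared exponential covariance. Increasing the Matérn smoothness with $d$ does not lower it. In the usual parametrization, the Matérn profile converges uniformly to the squared exponential as the smoothness tends to infinity. The two values of $e(m)$ then differ by $o(1)$, and part 1 still applies.

### 3.2 Subexponential Bases

Far below the threshold there is an explicit bound for every cube and dimension. Define

$$
\Delta_L=\max_{0\le t\le2L}\big(\kappa(t)-\kappa(\rho t)\big)>0,\qquad\Delta=\sup_L\Delta_L .
$$

Since $\kappa$ vanishes at infinity, $\Delta_L=\Delta$ for all large $L$. For the squared exponential, $L\ge1$ suffices.

**Theorem 5.** *For all $d$, $m$ and $L$,*

$$
e(m)\ge\frac{\Delta_L}{2}-3\sqrt{\frac{\log(2m)}{d}} .
$$

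*If $L$ is fixed with $\Delta_L=\Delta$, and $d^3\le m\le e^{o(d)}$, then $e(m)\to\Delta/2$. This is the error of the single covariance function $(k_I+k_{\rho^2I})/2$.*

*Proof.* Let $t$ attain $\Delta_L$, and let $V=\{-t/2,t/2\}^d\subset\Omega$. For $\sigma\in\{\pm1\}^d$, let $\Sigma_\sigma$ be diagonal, with $i$th entry $1$ if $\sigma_i=1$ and $\rho^2$ if $\sigma_i=-1$. Two points of $V$ that differ only in coordinate $i$ have covariance $\bar\kappa+\sigma_i\Delta_L/2$, where $\bar\kappa=(\kappa(t)+\kappa(\rho t))/2$.

Consider a valid approximation with error $\varepsilon$. We may assume $\varepsilon<\Delta_L/2\le1/2$. Let $T_\sigma$ be $2^{-d}$ times its Gram matrix on $V$ at $\Sigma_\sigma$. Then $z_\sigma=\operatorname{Tr}T_\sigma$ lies in $[1-\varepsilon,1+\varepsilon]$. The ranges of all $T_\sigma$ lie in one subspace of dimension at most $m$. If $P$ is the orthogonal projector onto that subspace, positivity gives $T_\sigma/z_\sigma\preceq P$.

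Let $X_i$ be the permutation matrix that flips coordinate $i$. These matrices are symmetric, commute, and satisfy $X_i^2=I$. The number $\operatorname{Tr}(T_\sigma X_i)$ is within $\varepsilon$ of $\bar\kappa+\sigma_i\Delta_L/2$. Put $H_\sigma=\sum_i\sigma_iX_i$. Whenever $\sum_i\sigma_i\ge0$,

$$
\frac{\operatorname{Tr}(T_\sigma H_\sigma)}{z_\sigma}\ge du,\qquad\text{where } u=\frac{\Delta_L/2-\varepsilon}{1+\varepsilon}.
$$

For such $\sigma$, Jensen's inequality in an eigenbasis of $H_\sigma$ gives

$$
e^{du^2}\le\frac{\operatorname{Tr}(T_\sigma e^{uH_\sigma})}{z_\sigma}\le\operatorname{Tr}(Pe^{uH_\sigma}).
$$

These $\sigma$ make up at least half of all sign vectors. The average of $e^{uH_\sigma}=\prod_i(\cosh u\,I+\sigma_i\sinh u\,X_i)$ over all sign vectors is $(\cosh u)^dI$. Hence

$$
\tfrac12e^{du^2}\le m(\cosh u)^d\le m\,e^{du^2/2}.
$$

Therefore $u\le\sqrt{2\log(2m)/d}$, and the lower bound follows because $1+\varepsilon\le3/2$.

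For the upper bound, $k_{\rho^2I}\le k_\Sigma\le k_I$, so the average of the two extremes has error $\Delta/2$. Apply Lemma 2 with $q$ and every $w_\Sigma$ equal to the probability density whose transform is this average. With $B=1$, $\varepsilon_0=\Delta/2$ and $\varepsilon=d^{-1/4}$, the size is $o(d^3)$. ∎

For the squared exponential with $\rho=10$, the limiting error is $\Delta/2\approx0.47$, close to the trivial bound $1/2$. The threshold for the full family has base $e^{C_{\rm full}}\approx2.88$.

### 3.3 Scaling of the Error at High Accuracy

Far above the threshold a different constant takes over. The following result is proved in Appendix A.4.

**Theorem 6.** *Consider the full squared exponential family, and put $K=(\rho+\rho^{-1})/2$. Let $d\to\infty$ with $m^{1/d}\to\infty$, $m\le L^d$ and $\log\log L=o(d)$. Then both $e(m)$ and $e_\pm(m)$ have the form*

$$
\frac{(K+o(1))^{d/2}}{\sqrt m}.
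$$

*The upper bound is achieved by a valid sinusoidal approximation.*

Throughout this range, no basis improves on Monte Carlo sampling by more than a factor $e^{o(d)}$. This does not contradict the $1/m$ truncation bound of Solin and Särkkä, whose constant depends on $d$ and on the domain.

### 3.4 Indefinite Weights

The exponential growth at fixed accuracy comes from the requirement that $\tilde k_\Sigma$ be a covariance function. The next result is proved in Appendix A.5.

**Theorem 7.** *Fix $L>0$. For every sufficiently small $\varepsilon>0$ there are exponents $p_1(\varepsilon)$ and $p_2(\varepsilon)$ such that, for all large enough $d$,*

$$
d^{\,p_1(\varepsilon)}\le\min\{m:e_\pm(m)\le\varepsilon\}\le d^{\,p_2(\varepsilon)} .
$$

*As $\varepsilon\to0$, both exponents are*

$$
(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\big((\rho+1)/(\rho-1)\big)}.
$$

### 3.5 Consequence for Regression

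The lower bounds on $e(m)$ already affect the posterior after one observation.

**Corollary 8.** *Consider one observation $y=1$ at $x'$, with unit noise variance. For any valid approximation of size $m$, the error in the posterior mean at $x$ has supremum at least $e(m)/8$ over $\Sigma$ and $x,x'\in\Omega$.*

*Proof.* Call this supremum $\eta$. Since $e(m)\le1/2$, we may assume $\eta\le1/4$. The two posterior means are $k_\Sigma(x-x')/2$ and $\tilde k_\Sigma(x,x')/z$, where $z=1+\tilde k_\Sigma(x',x')$. Taking $x=x'$ gives $|1/z-1/2|\le\eta$, so $z\le4$ and $|z-2|\le8\eta$. Hence $|\tilde k_\Sigma-k_\Sigma|\le z\eta+|z-2|/2\le8\eta$. ∎

## 4 Relationship to Other Results

In this section we compare the results with existing bounds and identify the ideas borrowed in the proofs.

### 4.1 Fixed Spectral Bases

Riutort-Mayol et al. (2020) give practical rules for choosing the size and domain in (1). Zhu and Li (2026) sharpen its uniform error bounds, and Barnett et al. (2023) prove such bounds for equispaced Fourier grids. The closest constructions to ours are those of Greengard (2021) and Shustin and Avron (2021), who use one quadrature rule over a range of hyperparameters. Van Soom and De Boi (2026) select a subset of the basis before fitting the hyperparameters.

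These works analyze particular bases. We know of no earlier result that gives the optimal exponent over all hyperparameter-independent bases, or that rules out a polynomial size for a bounded range of length-scales.

### 4.2 Random Features and Rank Bounds

Lemma 2 uses the sampling argument of Rahimi and Recht (2007), whose uniform rates were refined by Sriperumbudur and Szabó (2015). It combines this with importance weights, as in Avron et al. (2017).

A barrier of order $m^{-1/2}$ for a single nearly diagonal matrix is classical (see Alon, 2009). The contribution of Theorem 6 is the factor $K^{d/2}$. The lower bound in Theorem 7 adapts the pattern matrix method of Sherstov (2011). Its upper bound shows that a rank argument that ignores positivity cannot prove Theorem 3 or 5.

### 4.3 Information Theory

A normalized Gram matrix is formally a quantum state. In that language, our use of (4) is the dimension bound of Holevo (1973), and Theorem 5 is related to the bound of Nayak (1999) for random access codes.

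The construction in Theorem 3 follows the principle behind channel resolvability (Han and Verdú, 1993), the reverse Shannon theorem (Bennett et al., 2002), and the sample size of importance sampling (Chatterjee and Diaconis, 2018). The diagonal case of Lemma 10 is the redundancy–capacity theorem (see Kemperman, 1974). The integral in Lemma 11 comes from the order-two information radius of Sibson (1969). Lemma 1 is what makes these ideas apply to arbitrary bases on a cube.

## 5 Conclusion and Discussion

We have found the exponential cost of keeping the basis fixed while anisotropic length-scales are learned. On large cubes, diagonal weights on sinusoids already give the best exponent, so neither other basis functions nor correlated coefficients can lower it. The cost of a tensor grid, however, can be reduced. Its size grows like $L^d$ at a fixed frequency cutoff, whereas the size in Lemma 2 grows like $\log L$.

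The results concern the worst case over inputs and hyperparameters. They do not exclude small bases for isotropic or additive models, for inputs near a low-dimensional set, or for average-case error. The constructions are probabilistic existence results. Two questions remain open: the exact threshold on a fixed cube, and the limiting error for $0<R<C$.

## Appendix A: Proofs of the Error Bounds

We write $\mathrm{KL}$ for relative entropy and $\mathrm h$ for differential entropy. We use the data processing inequality and the following standard facts.

- $\mathrm I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\,\|\,q)$ for every distribution $q$, with equality when $q$ is the law of $Y$.
- $\sum_i\mathrm I(X_i;Y)\le\mathrm I(X_1,\dots,X_n;Y)$ when the $X_i$ are independent.
- Relative entropy is jointly lower semicontinuous under weak convergence (Posner, 1975). Hence mutual information is lower semicontinuous in the joint law.

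### A.1 Auxiliary Lemmas

**Lemma 9.** *If (5) can be satisfied for the squared exponential, it can be satisfied for every profile $\kappa$ with the same $\varepsilon_0$ and $B$. Nonnegativity of $w_\Sigma$ is preserved.*

*Proof.* Put $\bar w_\Sigma(\omega)=\mathbb E[s^{-d}w_\Sigma(\omega/s)]$, and define $\bar q$ likewise. The transform of $\bar w_\Sigma$ is $\mathbb E\,\hat w_\Sigma(sr)$, which is within $\varepsilon_0$ of $k_\Sigma(r)$. By the Cauchy–Schwarz inequality,

$$
\bar w_\Sigma(\omega)^2\le\bar q(\omega)\;\mathbb E\big[s^{-d}(w_\Sigma^2/q)(\omega/s)\big].
$$

Divide by $\bar q$ and integrate. ∎

**Lemma 10.** *There is a mixture $q_1$ of the univariate densities $N_v$, $v\in[1,\rho^2]$, such that $\mathrm{KL}(N_v\|q_1)\le C$ for all $v\in[1,\rho^2]$. For $C=C_{\rm full}$ one can take $q_1=N_{v_*}$.*

*Proof.* The number $v_*$ is the logarithmic mean of $1$ and $\rho^2$, so it lies between them. The function

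$$
\mathrm{KL}(N_v\|N_{v_*})=\tfrac12\big(v/v_*-1-\log(v/v_*)\big)
$$

is convex in $v$ and equals $C_{\rm full}$ at both endpoints. This settles the full family.

Every mixture $p$ of the $N_v$ satisfies

$$
(2\pi\rho^2)^{-1/2}e^{-\omega^2/2}\le p(\omega)\le(2\pi)^{-1/2}e^{-\omega^2/(2\rho^2)}. \tag{6}
$$

By dominated convergence, $\mathrm I(v;\sqrt v g)$ is therefore weakly continuous in the law of $v$. Some law $\Pi$ thus attains $C_{\rm diag}$. Let $q_1$ be the corresponding mixture.

For $0<t<1$, the law $(1-t)\Pi+t\delta_v$ has output density $p_t=(1-t)q_1+tN_v$. Its mutual information is at most $C_{\rm diag}$ and at least $(1-t)C_{\rm diag}+t\,\mathrm{KL}(N_v\|p_t)$. Hence $\mathrm{KL}(N_v\|p_t)\le C_{\rm diag}$. Now let $t\to0$. ∎

**Lemma 11.** *Let $C'<C_{\rm full}$ and $0<K'<K$. Each of the following holds for some $b$ and some random $b\times b$ matrix $\Theta$ that takes finitely many values in the full family and is independent of $g$:*

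$$
\text{(a)}\quad\mathrm I(\Theta;\Theta^{1/2}g)>bC';\qquad\qquad\text{(b)}\quad J:=\int_{\mathbb R^b}\big(\mathbb E\,N_\Theta(\omega)^2\big)^{1/2}\mathrm d\omega>K'^{\,b/2}.
$$

*Proof.* Both quantities are weakly lower semicontinuous in the law of $\Theta$, the second by Fatou's lemma. Finitely supported laws are weakly dense, so it suffices to find any law with the required property.

Let $\Theta$ be a uniformly rotated matrix with $j$ eigenvalues $\rho^2$ and $b-j$ eigenvalues $1$. Let $b\to\infty$ with $j/b\to\lambda\in(0,1)$. The squared length of the projection of a fixed unit vector onto the first eigenspace is $\beta\sim\mathrm{Beta}(j/2,(b-j)/2)$, and $\beta\to\lambda$ in probability.

(a) The vector $Y=\Theta^{1/2}g$ is rotation invariant. Comparing norms shows that it has the law of $\sqrt V g$, where $V=1+(\rho^2-1)\beta$ is independent of $g$. Conditioning on $V$ gives $\mathrm h(Y)\ge\mathrm h(g)+\frac b2\mathbb E\log V$. Also $\mathrm h(Y\mid\Theta)=\mathrm h(g)+j\log\rho$. Therefore

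$$
\liminf_{b\to\infty}\frac{\mathrm I(\Theta;Y)}b\ge\frac12\log\big(1+\lambda(\rho^2-1)\big)-\lambda\log\rho .
$$

For $\lambda=(v_*-1)/(\rho^2-1)$, the right side equals $C_{\rm full}$.

(b) Take $\lambda=1/(1+\rho^2)$. We have

$$
\mathbb E\,N_\Theta(\omega)^2=(2\pi)^{-b}\rho^{-2j}\,\mathbb E\exp\big(-|\omega|^2[1-(1-\rho^{-2})\beta]\big).
$$

On the event $\beta\ge1-\lambda$, the bracket is at most $2/(1+\rho^2)$. Restricting to this event, taking the square root and integrating gives

$$
J^2\ge\rho^{-2j}\Big(\frac{1+\rho^2}2\Big)^b\,\mathbb P(\beta\ge1-\lambda).
$$

Stirling's formula, applied to the beta density, gives

$$
\frac1b\log\mathbb P(\beta\ge1-\lambda)\to\frac\lambda2\log\frac{1-\lambda}\lambda+\frac{1-\lambda}2\log\frac\lambda{1-\lambda}=(2\lambda-1)\log\rho .
$$

Hence $\liminf J^{2/b}\ge(1+\rho^2)/(2\rho)=K$. ∎

### A.2 Proof of Lemma 2

*Bounding the frequencies.* Let $\alpha$ be the Hölder exponent of $\kappa$. There is $\delta=c\,\varepsilon^{1/\alpha}$ such that $|k_\Sigma(r)-k_\Sigma(r')|\le\varepsilon$ whenever $|r-r'|\le\delta$. Put

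$$
\tau=\frac{2d^{3/2}}{\delta\varepsilon},\qquad\chi(\omega)=\prod_i(1-|\omega_i|/\tau)_+ .
$$

Then $\chi$ is the characteristic function of a vector $Z$ with independent coordinates of density $(1-\cos\tau z)/(\pi\tau z^2)$. Since $\mathbb P(|Z_i|>y)\le4/(\pi\tau y)$, we have $\mathbb P(|Z|>\delta)\le\varepsilon$. The transform of $\chi w_\Sigma$ is $\mathbb E\,\hat w_\Sigma(r+Z)$. Because $0\le k_\Sigma\le1$, this is within $\varepsilon_0+2\varepsilon$ of $k_\Sigma(r)$.

*Bounding the weights.* Let $h_\Sigma=\chi w_\Sigma/q$ where this ratio has modulus at most $B/\varepsilon$, and let $h_\Sigma=0$ elsewhere. The discarded part of $\chi w_\Sigma$ has $L^1$ norm at most $(\varepsilon/B)\int w_\Sigma^2/q\le\varepsilon$. Thus

$$
G_\Sigma(r)=\int h_\Sigma(\omega)\cos(\omega^{\mathsf T}r)\,q(\omega)\,\mathrm d\omega
$$

is within $\varepsilon_0+3\varepsilon$ of $k_\Sigma(r)$.

*Sampling.* Draw $\omega_1,\dots,\omega_M$ independently from $q$, and set

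$$
f_\Sigma(r)=\frac1M\sum_jh_\Sigma(\omega_j)\cos(\omega_j^{\mathsf T}r).
$$

Each summand has second moment at most $B$ and modulus at most $B/\varepsilon$. Bernstein's inequality gives

$$
\mathbb P\big(|f_\Sigma(r)-G_\Sigma(r)|>\varepsilon\big)\le2e^{-M\varepsilon^2/(4B)}. \tag{7}
$$

The function $f_\Sigma-G_\Sigma$ has Lipschitz constant at most $2B\tau\sqrt d/\varepsilon$. Its supremum on $[-2L,2L]^d$ is therefore determined to within $\varepsilon$ by a fixed grid whose cardinality has logarithm at most $c\,d\log(2dB(1+L)/\varepsilon)$.

The mean value theorem and $ye^{-y}\le1$ give $\sup_r|k_\Sigma-k_{\Sigma'}|\le\|\Sigma-\Sigma'\|$, in the operator norm. The family has an $\varepsilon$-net with at most $(1+2\rho^2/\varepsilon)^{d^2}$ members.

For $M$ of the stated size, a union bound in (7) over the grid and the net leaves a positive probability that all deviations are at most $\varepsilon$. Fix such a sample, and give each $\Sigma$ the weights of a nearest net point. The sampling, the grid and the net each add at most $\varepsilon$ to the error. The weights are nonnegative if the $w_\Sigma$ are. ∎

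### A.3 Proof of Theorem 3

*Part 1.* Suppose that the claim fails for some $R<C$. Then there is a sequence of valid approximations with $d\to\infty$, $L\to\infty$, $m\le e^{Rd}$ and errors $\varepsilon\to0$.

Apply Lemma 1 and normalize, setting $p_\Sigma=w_\Sigma/\int w_\Sigma$. Taking $r=0$ in (3) gives $|\int w_\Sigma-1|\le\varepsilon$. Then (3), (4) and Jensen's inequality give

$$
|\hat p_\Sigma-Ak_\Sigma|\le2\varepsilon,\qquad\mathrm{KL}(p_\Sigma\|q)\le\log\int\frac{p_\Sigma^2}q\le\log m. \tag{8}
$$

Fix positive integers $a$ and $b$, and a random matrix $\Theta$ with finitely many values in the $b$-dimensional family. Put $n=\lfloor(d-a)/b\rfloor$ and

$$
\Sigma=\operatorname{diag}(\Theta_1,\dots,\Theta_n,I),
$$

where the $\Theta_i$ are independent copies of $\Theta$. Given $\Sigma$, draw $\omega$ from $p_\Sigma$. Let $\omega^{(i)}$ be its $i$th block, and let $\omega^{(0)}$ be its last $a$ coordinates, which will serve to cancel the scale $s$.

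By (8), $\sum_i\mathrm I(\Theta_i;\omega)\le\mathrm I(\Sigma;\omega)\le\log m$. Hence some index $i$, which may depend on $d$, satisfies

$$
\mathrm I\big(\Theta_i;\ \omega^{(i)},\omega^{(0)}\big)\le\frac{\log m}n\le bR+o(1).
$$

Given $\Theta_i$, the characteristic function of $(\omega^{(i)},\omega^{(0)})$ at a fixed point $(r,r')\in\mathbb R^{b+a}$ is within $2\varepsilon$ of

$$
A(r,r')\,\kappa\Big(\sqrt{r^{\mathsf T}\Theta_ir+|r'|^2}\Big).
$$

Here $A(r,r')$ has only $a+b$ factors, so it tends to $1$. By Lévy's continuity theorem, $(\Theta_i,\omega^{(i)},\omega^{(0)})$ converges in law to $(\Theta,\,s\Theta^{1/2}g,\,sg')$, where $g'$ is standard normal in $\mathbb R^a$ and $\Theta,s,g,g'$ are independent. Lower semicontinuity and data processing give

$$
bR\ge\mathrm I\big(\Theta;\ s\Theta^{1/2}g,\ sg'\big)\ge\mathrm I\Big(\Theta;\ \frac{\sqrt a}{|g'|}\,\Theta^{1/2}g\Big).
$$

Let $a\to\infty$. Then $|g'|/\sqrt a\to1$ in probability, and lower semicontinuity yields

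$$
\mathrm I(\Theta;\Theta^{1/2}g)\le bR. \tag{9}
$$

For the diagonal family, take $b=1$. Finitely supported laws approach the capacity, so (9) gives $C_{\rm diag}\le R$, a contradiction. For the full family, (9) contradicts Lemma 11(a).

*Part 2.* Consider first the squared exponential. Put $\eta=(R-C)/2$ and $q=q_1^{\otimes d}$, with $q_1$ from Lemma 10. For the full family $q$ is rotation invariant, so in both cases we may compute in coordinates in which $\Sigma$ is diagonal.

Under $\omega\sim N_\Sigma$, the variable $\log(N_\Sigma/q)(\omega)$ is a sum of $d$ independent terms $Y_i$ with $\mathbb EY_i\le C$. By (6), $|Y_i|\le\log\rho+\omega_i^2/2$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ then gives

$$
\mathbb E\,e^{tY_i}\le e^{tC+ct^2}\qquad\text{for }0\le t\le1/(4\rho^2),
$$

uniformly in $\Sigma$. Set $B=e^{(C+\eta)d}$. Chernoff's bound gives $\mathbb P(N_\Sigma/q>B)\le e^{-c_1d}$, where $c_1>0$ depends also on $\eta$.

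The nonnegative functions $w_\Sigma=N_\Sigma\mathbf 1\{N_\Sigma\le Bq\}$ therefore satisfy (5) with $\varepsilon_0=e^{-c_1d}$. Lemma 9 extends this to every $\kappa$.

Choose $0<c_R<\min(c_1,\eta/4)$, and apply Lemma 2 with $\varepsilon=e^{-\eta d/4}$. For $L\le\exp(e^{c_Rd})$, the size is $\mathcal O(d^2e^{(C+7\eta/4)d})$. For large $d$ this is at most $e^{Rd}$, and the error is at most $e^{-c_Rd}$. The last statement of the theorem follows from the two parts. ∎

### A.4 Proof of Theorem 6

*Upper bound.* Put $v_0=(1+\rho^2)/2$. For $v\in[1,\rho^2]$,

$$
\int\frac{N_v^2}{N_{v_0}}=\frac{v_0}{\sqrt{v(2v_0-v)}}\le\frac{v_0}\rho=K .
$$

Thus (5) holds with $w_\Sigma=N_\Sigma$, $q=N_{v_0I}$, $\varepsilon_0=0$ and $B=K^d$. Fix $\eta>0$, and apply Lemma 2 with $\varepsilon=e^{\eta d}K^{d/2}m^{-1/2}$, which tends to zero. The size is $\mathcal O(m\,e^{-2\eta d}d^3\log L)$, which is eventually at most $m$. Hence $e(m)\le6\varepsilon$ for large $d$.

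*Lower bound.* Fix $1<K'<K$, and take $b$ and $\Theta$ from Lemma 11(b). Define

$$
h_\Theta=\frac{\zeta\,N_\Theta}{(\mathbb E\,N_\Theta^2)^{1/2}},
$$

where $\zeta:\mathbb R^b\to[0,1]$ is smooth, even, compactly supported, and equal to $1$ on a ball. If the ball is large enough,

$$
\mathbb E\,h_\Theta(\omega)^2\le1\quad\text{for all }\omega,\qquad\mathbb E\int N_\Theta h_\Theta>K'^{\,b/2}.
$$

Write $h_\Theta=\hat f_\Theta$. The finitely many functions $f_\Theta$ are real, and their $L^1$ norms are at most some $G$ that does not depend on $d$. The hypotheses force $L\to\infty$. By dominated convergence, $\mathbb E\int Ak_\Theta f_\Theta$ tends to $\mathbb E\int k_\Theta f_\Theta=\mathbb E\int N_\Theta h_\Theta$, so it eventually exceeds $K'^{\,b/2}$.

Take any approximation with error $\varepsilon$, valid or not, and apply Lemma 1. With $n=\lfloor d/b\rfloor$ and independent copies $\Theta_i$, put

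$$
\Sigma=\operatorname{diag}(\Theta_1,\dots,\Theta_n,I),\qquad H_\Sigma(\omega)=\prod_{i=1}^nh_{\Theta_i}(\omega^{(i)}).
$$

Both $A$ and $k_\Sigma$ factor over the blocks. The first bound in (3) therefore gives

$$
\mathbb E\int w_\Sigma H_\Sigma=\mathbb E\int\hat w_\Sigma(r_1,\dots,r_n,0)\prod_if_{\Theta_i}(r_i)\,\mathrm dr\ \ge\ K'^{\,bn/2}-\varepsilon G^n .
$$

Since $\mathbb EH_\Sigma^2\le1$ pointwise, the Cauchy–Schwarz inequality and the second bound in (3) give

$$
\mathbb E\int w_\Sigma H_\Sigma\le\Big(\mathbb E\int\frac{w_\Sigma^2}q\Big)^{1/2}\Big(\int q\;\mathbb EH_\Sigma^2\Big)^{1/2}\le\sqrt m\,(\varepsilon+\gamma).
$$

Now $\gamma^2\le(\sqrt\pi/(2L))^d\le1/m$, and eventually $G^n\le\sqrt m$. Hence $2\varepsilon\sqrt m\ge K'^{\,(d-b)/2}-1$ for large $d$. As $K'<K$ was arbitrary and $e_\pm(m)\le e(m)$, the theorem follows. ∎

### A.5 Proof of Theorem 7

Put $z_0=(\rho-1)/(\rho+1)$. It suffices to prove the upper bound for the full family and the lower bound for the diagonal family.

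*Upper bound.* By Lemma 9, we may construct the spectra for the squared exponential. The symmetric matrix $\Gamma=z_0^{-1}(\Sigma-\rho I)(\Sigma+\rho I)^{-1}$ has norm at most $1$. For complex $|z|<1$, define

$$
\Sigma(z)=\rho(I+z\Gamma)(I-z\Gamma)^{-1},\qquad\text{so that }\Sigma(z_0)=\Sigma .
$$

This matrix has real orthonormal eigenvectors and eigenvalues with positive real part. For real $r$, the function $z\mapsto\exp(-r^{\mathsf T}\Sigma(z)r/2)$ is thus analytic and bounded by $1$. Its Taylor coefficients $f_j(r)$ are bounded by $1$, so

$$
\Big|k_\Sigma(r)-\sum_{j=0}^Dz_0^jf_j(r)\Big|\le\frac{z_0^{D+1}}{1-z_0}.
$$

Let $D$ be the least integer for which the right side is at most $\varepsilon/2$.

The function $\exp(-r^{\mathsf T}\Sigma(z)r/2)$ is the transform of the complex Gaussian $N_{\Sigma(z)}$. Take $q=N_{\rho I}$ and $|z|=1/(4\sqrt d)$, and let $y_i$ be the eigenvalues of $z\Gamma$. Gaussian integration gives

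$$
\int\frac{|N_{\Sigma(z)}|^2}q=\prod_i\Big(1-\Big|\frac{2y_i}{1-y_i}\Big|^2\Big)^{-1/2}\le\Big(1-\frac4{9d}\Big)^{-d/2}<2 .
$$

By Cauchy's formula, $f_j$ is the transform of the average of $z^{-j}N_{\Sigma(z)}$ over this circle. The average is real by conjugate symmetry, and its norm in $L^2(1/q)$ is at most $\sqrt2\,(4\sqrt d)^j$. Summing over $j\le D$ gives (5) with $\varepsilon_0=\varepsilon/2$ and $B=4(16d)^D$. Lemma 2, applied with tolerance $\varepsilon/12$, shows that we can take $p_2=D+3$.

*Lower bound.* Put $v_0=(\rho^2+1)/2$, $v_1=(\rho^2-1)/2$ and $\xi=s^2/2$. For $u\in[-1,1]$, let

$$
F_t(u)=\kappa\big(\sqrt{t(v_0-v_1u)}\big)=\mathbb E\,e^{-\xi t(v_0-v_1u)} .
$$

We first find $t$ for which $F_t$ is hard to approximate by polynomials. For $D\ge1$,

$$
a_D(t):=\frac1\pi\int_0^\pi F_t(\cos\vartheta)\cos D\vartheta\,\mathrm d\vartheta=\mathbb E\,G_D(\xi t),\qquad G_D(t)=e^{-v_0t}I_D(v_1t),
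$$

where $I_D$ is the modified Bessel function. We have $0\le G_D(t)\le e^{-t}$ and

$$
\int_0^\infty G_D(t)\,\mathrm dt=\frac1\pi\int_0^\pi\frac{\cos D\vartheta}{v_0-v_1\cos\vartheta}\,\mathrm d\vartheta=\frac{z_0^D}\rho .
$$

At least half of this integral comes from $[0,T]$, where $T=\log(2\rho z_0^{-D})$. Choose $0<\xi_0\le\xi_1$ with $\mathbb P(\xi_0\le\xi\le\xi_1)\ge1/2$. Then $\int_0^{T/\xi_0}a_D\ge z_0^D/(4\rho\xi_1)$, so some $t$ has $a_D(t)\ge cz_0^D/D$.

Let $D$ now be the largest integer with $cz_0^D/D>3\varepsilon$, and fix such a $t$. Every polynomial of degree less than $D$ has uniform distance at least $a_D(t)>3\varepsilon$ from $F_t$ on $[-1,1]$. For all large $n$, the distance also exceeds $3\varepsilon$ on the grid $\{-1,-1+2/n,\dots,1\}$. Otherwise, a subsequence of the approximating polynomials would converge to one within $3\varepsilon$ on the whole interval. Fix such an $n\ge\max(D,t/L^2)$.

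Define $f(\sigma)=F_t(n^{-1}\sum_i\sigma_i)$ on $\{\pm1\}^n$. Averaging a polynomial over permutations turns it into a polynomial in $\sum_i\sigma_i$ of no larger degree (Minsky and Papert, 1969). Hence $f$ has uniform distance more than $3\varepsilon$ from the polynomials of degree less than $D$. By duality, there is a function $\psi$ orthogonal to these polynomials with $\mathbb E|\psi|=1$ and $\mathbb E[\psi f]>3\varepsilon$, under the uniform distribution.

A greedy choice gives a collection of at least $\binom dD/\binom nD^2$ subsets $U\subset\{1,\dots,d\}$ of size $n$, any two of which share fewer than $D$ elements. Every monomial of $\psi$ has degree at least $D$. The functions $\psi_U(\sigma)=\psi(\sigma_U)$ are therefore mutually orthogonal on $\{\pm1\}^d$.

Let $x_U=\sqrt{t/n}\,\mathbf 1_U\in\Omega$, and take $\Sigma_\sigma$ as in the proof of Theorem 5. Then $k_{\Sigma_\sigma}(x_U)=f(\sigma_U)$. If $e_\pm(m)\le\varepsilon$, there is an approximation of size $m$ with error at most $2\varepsilon$. The functions

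$$
y_U(\sigma)=\phi(x_U)^{\mathsf T}W_{\Sigma_\sigma}\phi(0)
$$

lie in one subspace of dimension at most $m$. Let $P$ be its orthogonal projector. Since $\|y_U\|_2\le2$ and $\langle y_U,\psi_U\rangle\ge\varepsilon$, we have $\|P\psi_U\|_2\ge\varepsilon/2$. Orthogonality gives $\sum_U\|P\psi_U\|_2^2\le m\|\psi\|_2^2$, and so

$$
m\ge\frac{\varepsilon^2}{4\|\psi\|_2^2}\binom dD\binom nD^{-2}.
$$

As $D$, $n$ and $\psi$ do not depend on $d$, we can take $p_1=D-1$. In both parts of the proof, $D=(1+o(1))\log(1/\varepsilon)/\log(1/z_0)$. ∎
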